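# The Approximation Threshold of Resource Allocation with Nested Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study resource allocation in which an alternative may itself contain further alternatives. The input is a rooted tree whose leaves are activity instances. At each internal node a matroid specifies which children may be used together, and the profit is a monotone submodular function given by a value oracle. We show that the approximability is governed by the *order* k of the tree, a variant of the Strahler number, however deep the tree is. A randomized polynomial-time algorithm achieves the factor (1−ε)/(k+1). For every fixed k ≥ 1, achieving 1/(k+1)+ε is NP-hard, even for coverage functions.

In particular, scheduling a laminar family of intervals with monotone submodular profit has threshold exactly 1/2. The previously published bounds were 1/4 and 1−1/e. If each interval carries a batch of bounded size, the threshold is exactly (e−1)/(2e−1). The hardness results also apply to arbitrary interval families, but the scheduling algorithms require laminarity.

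**Keywords:** resource allocation, interval scheduling, laminar families, submodular maximization, matroids, hardness of approximation.

## 1 Introduction

In the framework of Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [2], activities compete for a resource, and each activity can be executed in one of several alternative time intervals, called its instances. For a single machine their local ratio algorithm obtains half of the optimum profit, as does the algorithm of Berman and DasGupta [4].

This guarantee does not depend on how deeply the intervals are nested. A long instance competes with an entire schedule of shorter ones, each of which competes with a schedule of still shorter ones. A straightforward recursion loses something at every level, whereas local ratio pays only once. Its analysis, however, relies on every instance serving a single activity. It breaks down when profits overlap, as when one transmission satisfies many requests.

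We ask what nesting costs when the profit is an arbitrary monotone submodular function. For laminar intervals, the answer is that all levels together still cost a factor of 2, and that this cost is unavoidable. This is one case of a general rule. Suppose that each alternative for using an interval is a subproblem that our method approximates within a factor β. Then the whole laminar system can be approximated within β/(1+β). Conversely, a hardness factor β for the subproblem becomes a hardness factor β/(1+β).

### 1.1 Previous Work and Our Contribution

All our algorithms are special cases of one algorithm, with a parameter at every node of the tree. All our hardness results follow from one reduction. Throughout, the profit is monotone and submodular, approximation factors hold in expectation, and ε > 0 is arbitrary.

**Nested alternatives.** For a single matroid constraint the threshold is 1−1/e [5, 9]. For trees in which every node allows either one child or all children, the recursive greedy method [6] gives 1/(d+1), where d is the largest number of choices along a path. We obtain (1−ε)/(k+1) with arbitrary matroids at the nodes, where k is the order defined in Section 2. The order is at most the depth and at most log₂ n for n leaves, and trees of order 1 can be arbitrarily deep. For every fixed k ≥ 1 we prove that the factor 1/(k+1) is best possible unless NP = RP.

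**Machine scheduling.** For disjoint intervals with monotone submodular profit, Feldman [10] obtained the factor 1/4, and Chekuri and Quanrud [7] obtained it deterministically. We know of no better published factor even for laminar families, where the problem is to choose an antichain in a rooted tree. The published hardness is the 1−1/e bound of maximum coverage [9]. We close this gap for laminar families: (1−ε)/2 is achievable, also on unrelated machines, and 1/2+ε is NP-hard.

**Batching.** Batch scheduling with additive profits was studied in [3]. For laminar intervals, batches of bounded size and submodular profit, we show that the threshold is (e−1)/(2e−1) ≈ 0.387.

**Bandwidth allocation.** Suppose the intervals are laminar, the widths are arbitrary, and at most k instances can run at once. We obtain (1−ε)/(k+1) in polynomial time for fixed k, even if the available width varies over time. We do not claim that this factor is tight.

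**Techniques.** Rounding a fractional solution from the root down, as for group Steiner trees [12], produces a branching process that can lose more as the depth grows. We open subtrees with modified probabilities. We then reach this distribution through a continuous process in which every subtree has its own clock. The clocks are chosen so that the whole error of the analysis is a sum of local regrets, one per node, and online gradient ascent makes these small.

Several ingredients come from earlier work. The differential inequality is that of the continuous greedy algorithm [5], and its exponential weighting appears in non-oblivious optimization [11, 17]. Running a separate learner at every node follows counterfactual regret minimization [19]. Our reduction uses the idea of placing a Label Cover instance at every level of a tree [14].

**Limitations.** We do not settle the submodular problem for intervals that may cross. There we prove only the upper bound of 1/2. Our hard instances use overlapping profits, so they do not show that 1/2 is optimal for the objective of [2].

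## 2 Preliminaries

An *allocation tree* is a rooted tree with N nodes whose n leaves are called *instances*. Every internal node v carries a matroid without loops on its set of children, given by an independence oracle. We write P_v for the convex hull of the indicator vectors of its independent sets. This polytope is closed under decreasing coordinates toward zero.

A node is *free* if all its children together are independent. It is a *choice* node if no independent set contains two children.

A set S of instances is *feasible* if, at every internal node, the children whose subtrees meet S form an independent set. The profit f is a monotone submodular function on the instances, with f(∅) = 0. We write f(A | B) = f(A ∪ B) − f(B), and OPT for the largest profit of a feasible set.

The objective of [2] is the special case

$$f(S)=\sum_{\mathcal A}\ \max_{I\in S\cap\mathcal A}p(I),$$

where the sum is over activities, p(I) is the profit of instance I, and an empty maximum is 0.

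The *order* of a leaf is 0. Let v be an internal node, and let j be the largest order of a child of v. Then v has order j if its children of order j form an independent set, and order j+1 otherwise. The order of the tree is that of its root. When all internal nodes are choice nodes, this is the Strahler number [16]. By induction, a node of order k has at least 2^k leaves below it.

### 2.1 Two Standard Tools

**Theorem 2.1 (Matroid rounding [5, 8]).** *Given a point y in a matroid polytope, one can sample in polynomial time an independent set A such that E g(A) ≥ E g(Y) for every monotone submodular g. Here Y contains each element u independently with probability y_u.*

**Theorem 2.2 (Online gradient ascent [18]).** *Let P ⊆ [0,1]^d be closed and convex, let x¹ ∈ P, and let x^{i+1} be the Euclidean projection of x^i + γz^i onto P. For every sequence z¹, …, z^R and every y ∈ P,*

$$\sum_{i=1}^R z^i\cdot(y-x^i)\le \frac d{2\gamma}+\frac\gamma2\sum_{i=1}^R\|z^i\|^2 .$$

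The second statement holds for every sequence, so z^i may depend on x^i.

## 3 Throughput Maximization

The algorithm is parameterized by a target ratio ρ_v at every node. Leaves have ρ_v = 1. An internal node has 0 < ρ_v < 1, and its *horizon* s_v is defined by ρ_v = 1 − e^{−s_v}.

For an internal node v and a point x ∈ P_v, put

$$q^*_u=\frac{1-e^{-x_us_v}}{\rho_u}\qquad\text{for each child }u\text{ of }v. \tag{1}$$

The ratios are *admissible at v* if q* ∈ P_v for every x ∈ P_v. They are *admissible* if this holds at all internal nodes. We assume that the root is internal, and denote its ratio and horizon by ρ and s.

**Theorem 3.1.** *Given admissible ratios, a randomized algorithm finds a feasible set of expected profit at least (1−ε)ρ·OPT. It uses a number of oracle calls, arithmetic operations and projections onto the polytopes P_v that is polynomial in N and 1/ε.*

Arithmetic operations include exponentials and logarithms. Section 3.4 shows that the algorithm takes polynomial time in all our applications.

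### 3.1 A Process with Local Clocks

A *policy* x assigns a number x_u to every non-root node, so that the numbers on the children of each internal node v form a point of P_v. Fix a policy throughout this subsection.

Let u be a child of v. For 0 ≤ t ≤ s_v define

$$q_u(t)=1-(1-q_u^*)\,e^{x_u(s_v-t)} .$$

Admissibility gives q*_u ≤ 1. Hence q_u is nondecreasing, with

$$q_u(0)=(e^{x_us_v}-1)\frac{1-\rho_u}{\rho_u}\ge0,\qquad q_u(s_v)=q_u^* .$$

So q_u(t) is always a probability.

If u is internal and x_u > 0, then q_u(0) > 0, and we define the *clock* of u by

$$\tau_u(t)=x_ut+\ln\frac{q_u(t)}{q_u(0)} .$$

It increases from τ_u(0) = 0 to τ_u(s_v) = −ln(1−ρ_u) = s_u. If u is internal and x_u = 0, then q_u is identically zero, and we set τ_u(t) = t·s_u/s_v. Differentiation gives

$$q_u'=x_u(1-q_u)\quad\text{for all non-root }u,\qquad q_u\,\tau_u'=x_u\quad\text{for internal non-root }u. \tag{2}$$

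Now fix a time t ∈ [0, s]. The root has local time t, and an internal child u of v has local time t_u = τ_u(t_v). We abbreviate q_u(t_v) to q_u. Declare every non-root node u *open* with probability q_u, independently. Define two random sets for each node.

1. The *content* S_v. For a leaf, S_v = {v}. For an internal node, S_v is the union of the contents of its open children.
2. The *context* C_v. At the root it is empty. For a child u of v, it is the union of C_v and the contents of the open siblings of u.

Neither S_u nor C_u depends on whether u or its ancestors are open. For a child u of v,

$$C_v\cup S_v=\begin{cases}C_u\cup S_u&\text{if }u\text{ is open},\\ C_u&\text{otherwise.}\end{cases} \tag{3}$$

Let Φ(t) = E f(S_root) and F_u = E f(S_u | C_u). Define numbers D_v and *payoffs* z_u from the leaves upward. Put D_v = 0 at the leaves, and

$$z_u=(1-q_u)F_u+D_u,\qquad D_v=\sum_{u\text{ child of }v}x_uz_u . \tag{4}$$

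**Lemma 3.2.** *Φ′(t) = D_root.*

**Proof.** Let $\bar q_v$ and $\bar x_v$ be the products of q_w and of x_w over the non-root nodes w on the path from the root to v, including v. The second identity of (2) gives q_u·dt_u/dt = x_u·dt_v/dt for an internal child u of v. By induction,

$$\bar q_v\,\frac{dt_v}{dt}=\bar x_v\qquad\text{for every internal }v .$$

The expectation Φ is a multilinear polynomial in the probabilities q_u. Opening a child u of v has an effect only if all non-root nodes on the path to v are open. In that case it changes S_root from C_u to C_u ∪ S_u. Thus $\partial\Phi/\partial q_u=\bar q_vF_u$.

Write v(u) for the parent of u. By the chain rule and (2),

$$\Phi'(t)=\sum_{u\ne\text{root}}\bar q_{v(u)}F_u\cdot x_u(1-q_u)\frac{dt_{v(u)}}{dt}=\sum_{u\ne\text{root}}\bar x_u(1-q_u)F_u .$$

Expanding (4) gives the same sum for D_root. □

Fix a nonempty optimal set O, and let O_v be its part in the subtree of v. Let V(O) be the set of internal nodes with O_v ≠ ∅. For v ∈ V(O), let B_v be the independent set of children u with O_u ≠ ∅. The *regret* at v is

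$$\Delta_v(t)=\sum_{u\in B_v}z_u-\sum_{u\text{ child of }v}x_uz_u .$$

**Lemma 3.3.** *For every t ∈ [0, s],*

$$f(O)\le\Phi(t)+\Phi'(t)+\sum_{v\in V(O)}\Delta_v(t).$$

**Proof.** Put H_v = E f(O_v | C_v ∪ S_v), which is zero at the leaves. For v ∈ V(O), submodularity gives

$$H_v\le\sum_{u\in B_v}\mathbb E\,f(O_u\mid C_v\cup S_v).$$

Consider the marginal profit of O_u on the right, and apply (3). If u is open, it equals f(O_u | C_u ∪ S_u). Otherwise it equals f(O_u | C_u), and by monotonicity

$$f(O_u\mid C_u)\le f(S_u\mid C_u)+f(O_u\mid C_u\cup S_u).$$

Whether u is open is independent of (C_u, S_u). Therefore

$$H_v\le\sum_{u\in B_v}\bigl((1-q_u)F_u+H_u\bigr)=\sum_{u\in B_v}(z_u+H_u-D_u).$$

Subtracting D_v, we obtain

$$H_v-D_v\le\Delta_v(t)+\sum_{u\in B_v}(H_u-D_u).$$

By induction, H_root − D_root is at most the sum of all the regrets. Finally f(O) ≤ Φ(t) + H_root by monotonicity, and Lemma 3.2 applies. □

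Let μ be the distribution on [0, s] with density e^t/(e^s − 1). Then

$$\mathbb E_{t\sim\mu}\bigl[\Phi(t)+\Phi'(t)\bigr]=\frac{e^s\Phi(s)-\Phi(0)}{e^s-1}\le\frac{\Phi(s)}\rho .$$

Consequently every policy satisfies

$$f(O)\le\frac{\Phi(s)}{\rho}+\sum_{v\in V(O)}\mathbb E_{t\sim\mu}\,\Delta_v(t). \tag{5}$$

The set S_root need not be feasible, but at the final time it can be replaced by a feasible set without loss.

**Lemma 3.4.** *Given a policy, one can sample a feasible set of expected profit at least Φ(s).*

**Proof.** At t = s every internal node v has local time s_v. Its children are therefore open with the probabilities (1), which form a point of P_v.

Independently at every internal node, choose the open children by applying Theorem 2.1 to this point. The resulting set S_root is feasible.

To compare profits, make this replacement at one node at a time. When the open children of all other nodes are fixed, f(S_root) is a monotone submodular function of the set of open children of v. So no replacement decreases the expected profit. □

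### 3.2 The Unified Algorithm

Let M be the largest profit of a single instance. Single instances are feasible, so M ≤ OPT, and we may assume M > 0. Put R = ⌈N⁸/ε²⌉ and γ = 1/(N²M√R).

1. Start with the zero policy x¹.
2. For i = 1, …, R:
   - (a) Draw t from μ. Compute the local times and the probabilities q_u for x^i, and sample the open nodes.
   - (b) Compute numbers $\hat z^i_u$ by (4), using the sampled value f(S_u | C_u) in place of F_u.
   - (c) At every internal node v, add $\gamma\hat z^i$ to the coordinates of x^i on the children of v, and project onto P_v. Call the resulting policy x^{i+1}.
3. Choose i uniformly from {1, …, R}, and round x^i by Lemma 3.4.

Step 2(b) is carried out at all nodes, including those below a node that is not open.

**Proof of Theorem 3.1.** Every sampled value lies in [0, NM]. Each $\hat z^i_u$ is a sum of at most N such values with coefficients in [0, 1], so it lies in [0, N²M].

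Apply Theorem 2.2 at a node v ∈ V(O), with y the indicator vector of B_v. For every outcome of the sampling,

$$\sum_{i=1}^R\Bigl(\sum_{u\in B_v}\hat z^i_u-\sum_{u\text{ child of }v}x^i_u\hat z^i_u\Bigr)\le\frac N{2\gamma}+\frac\gamma2RN^5M^2=N^3M\sqrt R .$$

The recursion (4) is linear in the numbers F_u. Hence, conditioned on x^i, the ith term on the left has expectation $\mathbb E_{t\sim\mu}\Delta_v(t)$, evaluated for the policy x^i.

Now average (5) over the R policies and take expectations. By Lemma 3.4, the output S satisfies

$$\mathrm{OPT}\le\frac{\mathbb E f(S)}\rho+\frac{N^4M}{\sqrt R}\le\frac{\mathbb E f(S)}\rho+\varepsilon\,\mathrm{OPT}.\qquad\square$$

### 3.3 Applications

It remains to find admissible ratios. The next lemma allows a node to have the same ratio as some of its children, which is why depth causes no further loss.

**Lemma 3.5.** *Let 0 < β ≤ 1 and ρ_v = β/(1+β). Let B be an independent set of children of v. Suppose that ρ_u ≥ ρ_v for u ∈ B, and that ρ_u ≥ β for all other children. Then the ratios are admissible at v.*

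**Proof.** We have s_v = ln(1+β), so θ = s_v/β lies in (0, 1). Let x ∈ P_v. For u ∉ B,

$$q_u^*\le x_us_v/\beta=\theta x_u .$$

For u ∈ B,

$$q_u^*\le\frac{1+\beta}{\beta}\bigl(1-e^{-x_us_v}\bigr)=1-\frac{e^{(1-x_u)s_v}-1}{\beta}\le1-\theta(1-x_u).$$

Thus $0\le q^*\le\theta x+(1-\theta)\mathbf 1_B$, and the right side belongs to P_v. □

#### 3.3.1 Trees of order k

**Theorem 3.6.** *For allocation trees of order k and monotone submodular profit, there is a randomized (1−ε)/(k+1)-approximation algorithm. Its running time is polynomial in the input size and 1/ε, with an exponent independent of k.*

**Proof.** All leaves of a subtree of order 0 can be used together. Contract every maximal such subtree to one leaf, which represents all its instances. This preserves OPT, the orders, monotonicity and submodularity. If the root has order 0, we are done.

Otherwise, give every node of order j the ratio 1/(j+1). At an internal node of order j, the children of order j form an independent set, possibly empty. All other children have ratio at least 1/j. Apply Lemma 3.5 with β = 1/j, and then Theorem 3.1. □

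#### 3.3.2 Machine scheduling

Suppose every instance has a time interval, and any two intervals are disjoint or nested. Equal intervals are allowed. A schedule is a set of instances with pairwise disjoint intervals.

Create a choice node for every distinct interval J. Its children are the instances with interval J and, if J properly contains other intervals, one free node. The children of that free node are the choice nodes of the maximal intervals properly contained in J. A free root joins the choice nodes of the maximal intervals. We call this a *laminar tree*.

Its feasible sets are exactly the schedules. Its order is at most 1, because a choice node has at most one child that is not a leaf. For unrelated machines, join the trees of the individual machines under a free root.

**Corollary 3.7.** *Scheduling with monotone submodular profit has a randomized (1−ε)/2-approximation on any number of unrelated machines, provided that the intervals on each machine are laminar.*

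#### 3.3.3 Batching

A *batch* consists of a time interval, a set of instances and a positive integer capacity. A schedule selects batches with disjoint intervals, and from each it takes at most as many instances as its capacity. For laminar intervals, take the laminar tree of the batches. Replace each batch by a node carrying a uniform matroid on its instances.

Give the batch nodes the ratio β = 1−1/e. Their horizon is 1, and q*_u = 1 − e^{−x_u} ≤ x_u, so the ratios are admissible there. Give all other internal nodes the ratio β/(1+β). Lemma 3.5 applies, with B the set of children that are not batch nodes.

**Corollary 3.8.** *Batch scheduling with laminar intervals and monotone submodular profit has a randomized (1−ε)(e−1)/(2e−1)-approximation.*

#### 3.3.4 Bandwidth allocation

Here every instance also has a width. A schedule is feasible if, at each time, the total width in use is at most the width then available.

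**Corollary 3.9.** *Suppose the intervals are laminar and no feasible schedule runs more than k instances at once. Then monotone submodular profit has a randomized (1−ε)/(k+1)-approximation, in polynomial time for fixed k.*

For example, this applies when the available width is 1 and all widths exceed 1/(k+1).

**Proof.** Use a choice node (J, C) for each interval J and each feasible set C of instances whose intervals properly contain J. It has one free child for every set C′ of instances with interval J such that C ∪ C′ is feasible. This child has leaves for the members of C′. It also has a child (J′, C ∪ C′) for every maximal interval J′ properly contained in J. A free root joins the nodes (J, ∅) for maximal J. Repeatedly delete internal nodes that have no children.

The tree has $n^{O(k)}$ nodes, where n counts the original instances, and its feasible sets represent exactly the feasible schedules. Several leaves may represent the same instance. We evaluate a set of leaves by the set of instances it represents, which preserves monotonicity and submodularity.

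By induction, (J, C) has order at most k − |C|. Indeed, the child with C′ = ∅ has order at most k − |C|, and every other child has order at most k − |C| − 1. Theorem 3.6 now applies. □

### 3.4 Implementation Issues

An iteration of the algorithm uses O(N) evaluations of f. At free, choice and uniform-matroid nodes, projection is elementary. For a general matroid it can be computed to b bits in time polynomial in N and b by the ellipsoid method [13].

Polynomially many bits suffice throughout. In our applications all internal ratios lie between 1/(N+1) and 1−1/e. For x_u > 0 this gives

$$\tau_u'\le\frac{x_u}{q_u(0)}\le\frac{\rho_u}{s_v(1-\rho_u)}=O(N),$$

and the bound O(N) also holds for x_u = 0. An error in a local time therefore grows by a factor of at most $N^{O(N)}$ along a path.

We store policies as rationals with polynomially many bits. Policies and the probabilities (1) are rounded downward, which keeps them in their polytopes. The errors in the sampling probabilities, the payoffs and the regret bound can then be made exponentially small, and they are absorbed in ε.

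## 4 Hardness of Approximation

In this section the profit is a *coverage function*. Every instance covers an explicitly listed subset of a finite universe, and f(S) is the fraction of the universe covered by S.

A *(c, β)-reduction* is a polynomial-time map from Boolean formulas to allocation trees with coverage functions. It must give OPT ≥ c for satisfiable formulas and OPT ≤ β for unsatisfiable ones. The following is the counterpart of Lemma 3.5.

**Proposition 4.1.** *Suppose there is a (c, β)-reduction, where 0 < β ≤ 1. For every fixed ε > 0 there is a ((1−ε)c, β/(1+β)+ε)-reduction. Its tree is a laminar tree in which every leaf is replaced by a copy of the tree of the given reduction.*

We use Label Cover. An instance is a biregular bipartite graph (U, W, E), with a map φ_e: Σ_U → Σ_W for every edge. A labeling ℓ satisfies the edge e = (u, w) if φ_e(ℓ(u)) = ℓ(w).

**Theorem 4.2 ([1, 15]; see [9] for regularity).** *For every δ > 0 there are finite alphabets Σ_U and Σ_W and a polynomial-time reduction from satisfiability to Label Cover with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a δ fraction of the edges.*

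### 4.1 The Construction

Choose κ ≤ min{ε/3, 1/2} with 1/κ an integer, and put

$$g=\kappa^{-2},\qquad m=\kappa^{-3},\qquad L=\kappa^{-4}.$$

Choose δ > 0 and an integer d such that

$$\sqrt{m\delta}+1/\sqrt d\le\kappa/L. \tag{6}$$

Apply both Theorem 4.2 and the given reduction to the formula. Let T be the tree produced by the latter, and let Y be its universe.

**The tree.** A *letter* is a triple (V, w, h), where V ∈ U^d, w ∈ W and h: Σ_W → ℤ_m. Let Λ be the set of letters.

Associate the words of length 1, …, L over Λ with intervals, by repeatedly dividing [0, 1) into |Λ| equal parts. Two intervals intersect exactly when one word is a prefix of the other.

For every word α and every *label* σ ∈ (Σ_U)^d, create an instance with the interval of α. Form the laminar tree, and replace the instance (α, σ) by a copy T(α, σ) of T.

A feasible set *uses α with label σ* if it meets T(α, σ). A used word has just one label, and no used word is a proper prefix of another.

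**The universe.** An element is an outcome of the following experiment.

1. Choose a uniformly random word λ₁…λ_L, called the *spine*. Write w_j and h_j for the second and third components of λ_j.
2. Choose r uniformly from {1, …, g}. The levels i ∈ {1, …, L} with i ≡ r (mod g) are the *anchors*. For j ≥ r, let i(j) be the largest anchor not exceeding j.
3. Independently for j = 1, …, L, choose a *test*. It consists of:
   - a uniform position p ∈ {1, …, d};
   - a uniform edge e = (u, w_j) incident to w_j;
   - a letter (V, w′, h′), uniform subject to V_p = u;
   - a uniform element y ∈ Y.

Tests with j < r are ignored. For j ≥ r, the *witnesses* of test j are the m words

$$\lambda_1\cdots\lambda_{i(j)-1}\,(V,w',h'+b),\qquad b\in\mathbb Z_m .$$

The test *accepts* a label σ if h_j(φ_e(σ_p)) = 0.

A leaf of T(α, σ) covers the element if some test j ≥ r meets three conditions: α is one of its witnesses, it accepts σ, and the corresponding leaf of T covers its element y. If a feasible set contains such a leaf, we say that test j *succeeds*.

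All outcomes are equally likely, by regularity. All parameters are constants, so the construction has polynomial size.

### 4.2 Satisfiable Formulas

Let ℓ satisfy all edges. Call a letter (V, w, h) *marked* if h(ℓ(w)) = 0. Use every word whose last letter is its only marked letter. If that letter is (V, w, h), use the label (ℓ(V₁), …, ℓ(V_d)), and take an optimal solution in the corresponding copy of T. This gives a feasible set.

The letters of the spine are marked independently with probability 1/m. With probability at least

$$1-g/m-(1-1/m)^L\ge1-2\kappa,$$

the spine has a marked letter and the first one occurs at a level j ≥ r.

In that case the letters before level i(j) are unmarked, and exactly one witness of test j ends in a marked letter. This witness is used. Its label is accepted, because

$$h_j(\varphi_e(\ell(V_p)))=h_j(\ell(w_j))=0 .$$

The independently chosen element y is covered with probability at least c. Hence OPT ≥ (1−2κ)c ≥ (1−ε)c.

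### 4.3 Unsatisfiable Formulas

Fix any feasible set. Given the spine, let a_i be the fraction of letters λ for which the word λ₁…λ_{i−1}λ is used.

Thus a_i is the conditional probability that the prefix of the spine of length i is used, given its first i−1 letters. At most one prefix is used, so

$$\mathbb E\sum_{i=1}^La_i\le1. \tag{7}$$

Moreover, if the prefix of length i is used, then all later numbers a_{i+1}, …, a_L vanish.

For i ≤ j, consider the word λ₁…λ_{i−1}(V, w′, h′) formed with the letter of test j. Let Q_{ij} be m times the probability, given the spine, that this word is used with a label accepted by test j.

Each shift h′+b is uniformly distributed, and a feasible solution of T covers at most a β fraction of Y. A union bound over the witnesses therefore gives, for j ≥ r,

$$\Pr[\text{test }j\text{ succeeds}\mid\text{spine},r]\le\beta\,Q_{i(j),j}. \tag{8}$$

The next lemma shows that Q_{ij} hardly depends on the spine beyond its first i−1 letters.

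**Lemma 4.3.** *For all i ≤ j, we have E|Q_{ij} − a_i| ≤ κ/L.*

**Proof.** Fix α = λ₁…λ_{i−1}. This fixes a_i, while w_j and h_j remain independent and uniform.

For ξ ∈ Σ_W, let ν_w(ξ) be the probability, given w_j = w, that α(V, w′, h′) is used with a label σ satisfying φ_e(σ_p) = ξ. Write |ν_w| for the sum of these probabilities, which is at most 1. Then

$$Q_{ij}=m\sum_{\xi:\,h_j(\xi)=0}\nu_{w_j}(\xi).$$

For fixed w_j = w, this has mean |ν_w| over the choice of h_j. Its variance is at most

$$m\sum_\xi\nu_w(\xi)^2\le m\max_\xi\nu_w(\xi).$$

We claim that $\mathbb E_w\max_\xi\nu_w(\xi)\le\delta$. Label each w by a maximizing ξ. To label u ∈ U, choose p uniformly and choose a uniform letter with V_p = u. If α followed by this letter is used with label σ, give u the label σ_p. Otherwise label it arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_w\max_\xi\nu_w(\xi)$, which proves the claim. By Cauchy–Schwarz,

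$$\mathbb E\,\bigl|Q_{ij}-|\nu_{w_j}|\bigr|\le\sqrt{m\delta}.$$

Next, let A(λ) indicate that αλ is used. For a uniform letter λ, put A_p(u) = E[A | V_p = u]. The functions A_p(V_p) − a_i are the projections of A onto d mutually orthogonal subspaces, namely the mean-zero functions of the individual coordinates V_p. Hence

$$\sum_{p=1}^d\mathbb E_u\,(A_p(u)-a_i)^2\le1 .$$

The number |ν_w| is the average of A_p(u) over all p and all edges (u, w). By biregularity, a uniform edge at a uniform w has a uniform endpoint u. Thus

$$\mathbb E_w\bigl||\nu_w|-a_i\bigr|\le\mathbb E_{p,u}|A_p(u)-a_i|\le1/\sqrt d .$$

Add the two estimates and apply (6). □

Given the spine and r, the tests are independent. Two products of numbers in [0, 1] differ by at most the sum of the differences of their factors. Also, every anchor serves at most g tests. So (8) and Lemma 4.3 imply

$$\Pr[\text{uncovered}]\ \ge\ \mathbb E\prod_{j=r}^L\max\{0,\,1-\beta Q_{i(j),j}\}\ \ge\ \mathbb E\prod_{i\text{ anchor}}(1-\beta a_i)^g-\kappa .$$

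Put a′_i = a_i if a_i ≤ κ, and a′_i = 0 otherwise. By (7), the expected number of levels with a_i > κ is at most 1/κ. Each level is an anchor with probability 1/g, independently of the spine. Replacing a_i by a′_i in the last product therefore changes its expectation by at most 1/(κg) = κ.

Define

$$Z_i=\prod_{l\le i}(1-\beta a'_l),\qquad Z_0=1 .$$

For a fixed spine, the g products $\prod_{i\text{ anchor}}(1-\beta a_i')^g$, one for each value of r, have geometric mean Z_L. Their arithmetic mean is at least as large, so

$$\Pr[\text{uncovered}]\ge\mathbb E Z_L-2\kappa. \tag{9}$$

**Lemma 4.4.** *E Z_L ≥ 1/(1+β) − κ.*

**Proof.** Since Z_i ≥ (1−κ)Z_{i−1},

$$Z_{i-1}-Z_i=\beta a_i'Z_{i-1}\le\frac\beta{1-\kappa}\,a_iZ_i .$$

Let G_i be the event that the prefix of length i is used. The number Z_i is determined by the first i−1 letters, so $\mathbb E[a_iZ_i]=\mathbb E[\mathbf 1_{G_i}Z_i]$. On G_i we have Z_i = Z_L, and the events G_i are disjoint. Summing over i gives

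$$1-\mathbb EZ_L\le\frac\beta{1-\kappa}\,\mathbb EZ_L .$$

Hence E Z_L ≥ (1−κ)/(1−κ+β) ≥ 1/(1+β) − κ. □

By (9) and Lemma 4.4, the covered fraction is at most β/(1+β) + 3κ. This completes the proof of Proposition 4.1.

### 4.4 Applications

**Theorem 4.5.** *For every fixed ε > 0, each of the following approximation factors is NP-hard to achieve, even for unweighted coverage functions:*

1. *1/(k+1)+ε for allocation trees of order at most k, for every fixed k ≥ 1, even if all internal nodes are free or choice nodes;*
2. *1/2+ε for scheduling a laminar family of intervals on one machine;*
3. *(e−1)/(2e−1)+ε for batch scheduling with laminar intervals.*

**Proof.** Mapping every formula to a single leaf that covers a one-element universe is a (1, 1)-reduction of order 0. One application of Proposition 4.1 yields a laminar tree and proves the second statement.

In general, substituting trees of order at most j for the leaves of a laminar tree gives order at most j+1. Indeed, a free node does not increase the order, and a choice node of the laminar tree has at most one child of order greater than j.

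The map β ↦ β/(1+β) is increasing and 1-Lipschitz, and it sends 1/j to 1/(j+1). So k applications of Proposition 4.1, with a small error η, give a ((1−η)^k, 1/(k+1)+kη)-reduction of order at most k. This proves the first statement.

For the third, Feige's reduction for maximum coverage [9] is a (1, 1−1/e+η)-reduction whose tree is a single batch. Apply Proposition 4.1 once. □

Together with Theorem 3.6 and Corollaries 3.7 and 3.8, this determines the threshold of each of the three problems for randomized polynomial-time algorithms, unless NP = RP.
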